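\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title[Stopping Games of a Diffusion and Its Maximum]{Threshold Solutions and Explicit Formulas for Stopping Games of a Linear Diffusion and Its Maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We extend the results of Egami and Oryu on optimal stopping of a diffusion and its running maximum to zero-sum games in which a second player may cancel. The diffusion has natural boundaries and the discount rate is positive. The payoffs are nonnegative, ordered Borel functions, the smaller of which obeys a local bound. No integrability is required. Under a local condition, which holds for all continuous payoffs and cannot be weakened, the value on the diagonal is that of a deterministic game between two threshold curves, and it determines the value elsewhere. For continuous payoffs it is found from one scalar differential equation. We also obtain a pointwise max--min formula which, for suitable trial functions, bounds the value from both sides and gives it exactly for a class of scale-invariant games. It contains the explicit formula of Egami and Oryu, which we show is not exact in general.
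\end{abstract}

\maketitle
\noindent{\small\textbf{Key words:} Optimal stopping; Dynkin games; running maximum; diffusions.}

\section{Introduction}
Let $X$ be a one-dimensional diffusion started at $x$, and let $S_t=s\vee\sup_{u\le t}X_u$ be its running maximum. Egami and Oryu \cite{EO} study the problem of stopping $(X,S)$ so as to maximize a discounted reward $g_1(X,S)$. We add a second player, who may end the contract by paying $g_2\ge g_1$, as the issuer of a game option does \cite{Kifer}. If player $i$ uses the stopping time $\tau_i$, then player 2 expects to pay player 1
\begin{equation}\label{eq:R}
R(\tau_1,\tau_2)=\E^{x,s}\Big[e^{-q\tau_1}g_1(X_{\tau_1},S_{\tau_1})\one_{\{\tau_1\le\tau_2,\ \tau_1<\infty\}}+e^{-q\tau_2}g_2(X_{\tau_2},S_{\tau_2})\one_{\{\tau_2<\tau_1\}}\Big].
\end{equation}
Put $\underline V=\sup_{\tau_1}\inf_{\tau_2}R$ and $\overline V=\inf_{\tau_2}\sup_{\tau_1}R$. When the two agree, we write $V(x,s)$ for this value. The choice $g_2\equiv\infty$ gives back optimal stopping.

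For one player, the subject goes back to the Russian option of Shepp and Shiryaev \cite{SS} and to Peskir's maximality principle \cite{P98}. See Ob\l\'oj \cite{Obloj}, Guo and Zervos \cite{GZ}, and Alvarez and Matom\"aki \cite{AM} for later work. Rodosthenous and Zervos \cite{RZ} recently gave an example in which that principle selects the wrong boundary. The two main results of \cite{EO} are a representation of $V(s,s)$ as a supremum of integrals over threshold curves (Proposition 3.1 there) and a formula for $V(s,s)$ as the maximum of an explicit function of one variable (Proposition 4.1 there).

For two players, the closest general results concern continuous payoffs that do not involve $S$. Ekstr\"om and Villeneuve \cite{EV} characterize the value by concavity, without integrability conditions, and Peskir \cite{P12} describes it as a string pulled taut between two obstacles. Games that involve $S$ have been solved for particular payoffs by Kyprianou \cite{K} and, in models that we do not cover, by Baurdoux and Kyprianou \cite{BK} and Gapeev \cite{Gapeev}. The abstract theory \cite{ALM,EP,GIOQ} gives the existence of a value under integrability and regularity conditions, and shows that irregular payoffs can destroy it, but it does not compute the value. We know of no earlier solution of \eqref{eq:R} for general payoffs, even continuous ones.

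Our method uses the transformation of Dayanik and Karatzas \cite{DK} and the martingales of Az\'ema and Yor \cite{AY}, which are built from the tangent lines of a function of the maximum. With two players the value is no longer a least excessive majorant. In place of majorization, we follow each tangent line away from the diagonal and ask which payoff it meets first. At a critical slope the answer changes. We then follow that slope as the maximum increases, and show that this produces a nearly optimal strategy for one of the players.

Our results hold for $q>0$, natural boundaries, and Borel payoffs $0\le g_1\le g_2$ satisfying Assumption \ref{ass}. That assumption asks that $g_2$ be finite or identically infinite, that $g_1$ obey a local bound, and that there be no ``preemption point''. The last requirement is automatic for continuous payoffs and for one player.
\begin{enumerate}
\item Both players may restrict themselves to threshold strategies, and $V(s,s)$ is both the sup--inf and the inf--sup of an explicit integral (Theorem \ref{thm:rep}). This extends the representation in \cite{EO} to games.
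\item A pointwise max--min formula, built from a trial function with restricted growth, bounds $V(s,s)$ from both sides. It is exact when its output is proportional to the trial function (Theorem \ref{thm:explicit}). The formula of \cite{EO} is the one-player case with one fixed trial function. It fails for the reward $\sqrt s$ (Section \ref{sec:power}).
\item For continuous payoffs, $V(s,s)$ separates two kinds of solutions of one scalar equation (Theorem \ref{thm:ode}). This is a counterpart of the maximality principle for games. It requires neither smooth fit nor a guess about the stopping regions.
\item The value $V(x,s)$ for $x<s$ is obtained from $V(s,s)$ by an optimization over straight lines (Theorem \ref{thm:general}).
\end{enumerate}
The strategies that we construct are $\eps$-optimal. We make no general claim that the optima are attained.

Section \ref{sec:model} sets up the model. Sections \ref{sec:rep} and \ref{sec:compute} represent and compute $V(s,s)$. Section \ref{sec:general} treats $V(x,s)$ and solves a cancellable drawdown option. Appendix \ref{app:A} proves a technical lemma, and Appendix \ref{app:B} shows that preemption points must be excluded.

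\section{Mathematical Model}\label{sec:model}
Let $X$ solve $\diff X_t=\mu(X_t)\diff t+\sigma(X_t)\diff B_t$ on $\II=(l,r)$, where $\mu$ and $\sigma>0$ are continuous and $l,r$ are natural boundaries. Here $B$ is a Brownian motion in a filtration $(\mathcal F_t)$ satisfying the usual conditions. Stopping times may be infinite.

Fix $q>0$. Let $\psi$ and $\varphi$ be the increasing and the decreasing positive solutions of $\frac12\sigma^2u''+\mu u'=qu$. Then $F=\psi/\varphi$ is an increasing bijection of $\II$ onto $(0,\infty)$. As in \cite{DK,EO}, put
\[
Z=F(X),\qquad M=F(S),\qquad N_t=e^{-qt}\varphi(X_t),\qquad h_i(F(x),F(s))=\frac{g_i(x,s)}{\varphi(x)},
\]
with $N_\infty=0$. The processes $N$ and $NZ$ are continuous local martingales, and the discounted payoffs are $Nh_i(Z,M)$. The functions $h_i$ are defined on $\Delta=\{(y,m):0<y\le m\}$. We call $m$ the \emph{level} and write $d_i(m)=h_i(m,m)$. Let $T_a=\inf\{t\ge0:Z_t=a\}$ and $T_\infty=\infty$. Since the boundaries are not reached, $T_a\to\infty$ as $a\downarrow0$ and as $a\uparrow\infty$.

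We shall use two facts about a Borel set in the plane. Its projection on an axis is Lebesgue measurable, and one can choose a point in each nonempty section in a Lebesgue measurable way \cite[Theorems 21.10 and 18.1]{Kechris}. Measurable functions of the level are replaced by Borel versions when needed.

For a Borel set $A\subset\Delta$, define the measurable function
\[
\rho_A(m)=\frac m2\wedge\inf\{m-y:(y,m)\in A\}.
\]
We call $A$ \emph{thin} at a diagonal point $(n,n)$ if, for some $n'>n$, it contains no point $(m,m)$ with $n<m<n'$ and $\int_n^{n'}\diff m/\rho_A(m)<\infty$. We call $A$ thin at a point $(y,m)$ with $y<m$ if $y$ is not an accumulation point of $\{y':(y',m)\in A\}$. A set that is not thin is \emph{thick}. A union of two sets that are thin at a point is thin there.

A point $\xi\in\Delta$ is a \emph{preemption point} if there are numbers $a,b$ such that
\begin{equation}\label{eq:preempt}
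h_1(\xi)\le a<b\le h_2(\xi),\qquad \{h_1>b\}\text{ and }\{h_2<a\}\text{ are both thick at }\xi .
\end{equation}
At such a point each player wants to stop just after the start, but before the other.

\begin{assump}\label{ass}
\leavevmode
\begin{enumerate}
\item[(i)] The functions $g_1,g_2$ are Borel and $0\le g_1\le g_2$. Either $g_2$ is finite everywhere or $g_2\equiv\infty$.
\item[(ii)] For each compact $K\subset(0,\infty)$, the function $h_1$ is bounded on $\{(y,m)\in\Delta:m\in K\}$.
\item[(iii)] There is no preemption point.
\end{enumerate}
\end{assump}
This assumption is in force everywhere except in Appendix \ref{app:B}.

\begin{remark}
A set can be thick only at points of its closure. Hence (iii) holds if $g_1$ is upper semicontinuous, or if $g_2$ is lower semicontinuous, or if some continuous function lies between them.

The problem in \cite{EO}, with terminal reward $g$ and a running income whose potential is $\bar f$, reduces to $g_1=(g-\bar f)^+$ and $g_2\equiv\infty$. The positive part may be taken because one can always decline to stop. Condition (ii) holds if $g_1$ is locally bounded and, as in \cite[Assumption 4.1]{EO}, increasing in $s$ with $\limsup_{x\downarrow l}g_1(x,s)/\varphi(x)<\infty$.
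\end{remark}

\subsection{Threshold Strategies}
Until Section \ref{sec:general} we take $X_0=S_0=s$ and write $m_0=F(s)$. A \emph{threshold strategy} is a pair $(z,n)$. Here $n\in[m_0,\infty]$, and $z$ is a Borel function on $[m_0,n)$ with $0\le z(m)<m$ and
\[
\Lambda_z(m):=\int_{m_0}^m\frac{\diff t}{t-z(t)}<\infty\qquad\text{for every finite }m\le n .
\]
It prescribes stopping at
\[
\tau(z,n)=\inf\{t:M_t<n,\ Z_t\le z(M_t)\}\wedge T_n .
\]
Thus $z(m)=0$ means that one does not stop during an excursion from level $m$. For player 1 we always require $z>0$ and $n<\infty$.

\subsection{Facts about the Diffusion and Its Maximum}
The next lemma is a discounted form of the Az\'ema--Yor martingale property. For integrable $p$, that property is due to Ob\l\'oj and Yor \cite{OY}.

\begin{lemma}\label{lem:AY}
Let $0<\delta<m_0\le n<\infty$ and $T=T_n\wedge T_\delta$. Let $p$ be a real Borel function, integrable on $[m_0,n]$. Then $Y^p=p(M)(M-Z)$ is a.s.\ continuous on $[0,T]$, and for every stopping time $\theta\le T$,
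\begin{equation}\label{eq:AY}
\E[N_\theta Y^p_\theta]=\E\Big[N_\theta\int_{m_0}^{M_\theta}p(m)\diff m\Big].
\end{equation}
\end{lemma}
\begin{proof}
The time $T$ is a.s.\ finite, and $N$ and $NZ$ are bounded on $[0,T]$. First let $p$ be bounded. Continuity holds because $M$ is constant during each excursion of $M-Z$ from zero. The balayage formula \cite[Theorem VI.4.2]{RY} gives $Y^p=\int p(M)\diff(M-Z)$. So $U=\int_{m_0}^Mp-Y^p$ satisfies $\diff U=p(M)\diff Z$, and
\[
\diff(NU)=(U-p(M)Z)\diff N+p(M)\diff(NZ).
\]
Thus $NU$ is a bounded martingale on $[0,T]$, which proves \eqref{eq:AY}. Monotone convergence and linearity extend \eqref{eq:AY} to integrable $p$.

To prove continuity for integrable $p$, we may take $p\ge0$. The probability $\p^*=(N_T/N_0)\cdot\p$ is equivalent to $\p$. Apply \eqref{eq:AY} to $p\wedge i-p\wedge j$, stopping when the corresponding process reaches $\eta>0$, and let $i\to\infty$. This gives
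\[
\p^*\Big(\sup_{t\le T}(Y^p_t-Y_t^{p\wedge j})>\eta\Big)\le\frac1\eta\int_{m_0}^n(p-j)^+\diff m .
\]
Hence $Y^p$ is a uniform limit in probability of continuous processes.
\end{proof}

We record some consequences, with $\theta\le T$ as in the lemma. For an absolutely continuous $u$, let
\[
L_u(y,m)=u(m)-u'(m)(m-y)
\]
be its tangent line at $m$. Taking $p=u'$ gives
\begin{equation}\label{eq:tangent}
\E[N_\theta L_u(Z_\theta,M_\theta)]=\varphi(s)u(m_0).
\end{equation}
Taking $p=\one_E$ gives
\begin{equation}\label{eq:null}
\p(Z_\theta<M_\theta,\ M_\theta\in E)=0\qquad\text{for every Borel null set }E .
\end{equation}
Continuity for $p=1/(m-z(m))$ shows that $Z=z(M)$ at the time $\tau=\tau(z,n)$, on the event $\{\tau<T_n\}$.

Now suppose that $z>0$ and $n<\infty$. Taking $p=\one_{\{z<\delta\}}$ and $\theta=\tau\wedge T_\delta$, we obtain
\begin{equation}\label{eq:lost}
\E[N_{T_\delta};\,T_\delta<\tau]\le\frac{\varphi(s)\,\mathrm{Leb}\{z<\delta\}}{m_0-\delta}\longrightarrow0\qquad(\delta\downarrow0).
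\end{equation}
For such a strategy we also recover the law used in \cite{EO}, which goes back to Lehoczky \cite{L}: for Borel $f\ge0$,
\begin{equation}\label{eq:law}
\E[N_\tau f(M_\tau);\,\tau<\infty]=\varphi(s)\Big(\int_{m_0}^nf e^{-\Lambda_z}\diff\Lambda_z+f(n)e^{-\Lambda_z(n)}\Big).
\end{equation}
Indeed, let $f$ be bounded and put $u(m)=e^{\Lambda_z(m)}\big(\int_m^nfe^{-\Lambda_z}\diff\Lambda_z+f(n)e^{-\Lambda_z(n)}\big)$. Then $L_u(z(m),m)=f(m)$ and $u(n)=f(n)$, and $L_u(y,m)$ is bounded for $z(m)\le y\le m$. Apply \eqref{eq:tangent} at $\tau\wedge T_\delta$ and use \eqref{eq:lost}. Monotone convergence gives the general case.

\section{Representation of $V(s,s)$}\label{sec:rep}
Suppose that the players use threshold strategies $(z_1,n_1)$ and $(z_2,n_2)$. The game then ends at $\tau(z,n)$, where $z=z_1\vee z_2$ and $n=n_1\wedge n_2$. Let $i(m)=1$ if $z_1(m)\ge z_2(m)$, and $i(m)=2$ otherwise. Let $j=1$ if $n_1\le n_2$, and $j=2$ otherwise. By \eqref{eq:law}, the expected payment is $\varphi(s)J$, where
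\begin{equation}\label{eq:J}
J=\int_{m_0}^n e^{-\Lambda_z(m)}\,\frac{h_{i(m)}(z(m),m)}{m-z(m)}\diff m+e^{-\Lambda_z(n)}d_j(n).
\end{equation}
We shall show that this deterministic game has the same value as \eqref{eq:R}.

\subsection{Lines and Paths}
Fix a level $m$, and set $h_2(0,m)=0$. An affine function $\ell$ is called
\begin{itemize}
\item a \emph{lower line} with threshold $z\in(0,m)$ if $\ell(z)\le h_1(z,m)$ and $\ell\le h_2(\cdot,m)$ on $(z,m)$;
\item an \emph{upper line} with threshold $z\in[0,m)$ if $\ell(z)\ge h_2(z,m)$ and $\ell\ge h_1(\cdot,m)$ on $(z,m)$.
\end{itemize}
An upper line is nonnegative on $[z,m]$. If $\ell_1$ is lower and $\ell_2$ is upper, with thresholds $z_1$ and $z_2$, then the definitions and $h_1\le h_2$ give
\begin{equation}\label{eq:compare}
\ell_1(z_1\vee z_2)\le\ell_2(z_1\vee z_2).
\end{equation}

Let $u$ be locally absolutely continuous on an interval of levels. It is a \emph{lower path} if $u\le d_2$ everywhere and $L_u(\cdot,m)$ is a lower line for a.e.\ $m$. It is an \emph{upper path} if $u\ge d_1$ everywhere and $L_u(\cdot,m)$ is an upper line for a.e.\ $m$. In both cases we require a Borel choice of thresholds $z(m)$ for which $1/(m-z(m))$ is integrable on compact subsets of the interval.

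A \emph{subsolution} is a lower path on some compact interval $[m_0,n]$ with $u(n)\le d_1(n)$. A \emph{supersolution} is either an upper path on $[m_0,\infty)$, or an upper path on some compact interval $[m_0,n]$ with $u(n)\ge d_2(n)$. We allow $n=m_0$.

Paths of the same kind can be joined continuously. The tangent of $e^{\Lambda_z}$ at $m$ is nonnegative on $[z(m),m]$. So a lower path with threshold $z$ remains one when $\eps$ or $\eps e^{\Lambda_z}$ is subtracted, and an upper path remains one when they are added.

\begin{lemma}\label{lem:verify}
If $u$ is a subsolution with threshold $z$ and end point $n$, then $R(\tau(z,n),\tau_2)\ge\varphi(s)u(m_0)$ for every $\tau_2$. If $u$ is a supersolution, then $R(\tau_1,\tau(z,n))\le\varphi(s)u(m_0)$ for every $\tau_1$.
\end{lemma}
\begin{proof}
By \eqref{eq:null}, we may ignore the levels at which the tangent condition fails.

For a subsolution, let $\tau_1=\tau(z,n)$ and apply \eqref{eq:tangent} at $\theta=\tau_1\wedge\tau_2\wedge T_\delta$. If $\theta=\tau_1$, then $Z_\theta=z(M_\theta)$ or $Z_\theta=M_\theta=n$, so $L_u\le h_1$ at $(Z_\theta,M_\theta)$. If $\theta=\tau_2<\tau_1$, then $z(M_\theta)<Z_\theta\le M_\theta$, so $L_u\le h_2$ there. In the remaining case $\theta=T_\delta<\tau_1$, and
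\[
L_u(Z_\theta,M_\theta)\le u(M_\theta)\vee h_1(z(M_\theta),M_\theta).
\]
The right side is bounded above by Assumption \ref{ass}(ii). Let $\delta\downarrow0$ and use \eqref{eq:lost}.

For a supersolution, let $\tau_2=\tau(z,n)$ and $\theta=\tau_1\wedge\tau_2\wedge T_{n'}\wedge T_\delta$. Here $n'=n$ if $n$ is finite, and $n'>m_0$ is arbitrary otherwise. The variable $N_\theta L_u(Z_\theta,M_\theta)$ is nonnegative. By the same case distinction, it dominates the discounted payment on $\{\theta=\tau_1\wedge\tau_2\}$. Apply \eqref{eq:tangent}, and use monotone convergence as $\delta\downarrow0$ and $n'\uparrow n$.
\end{proof}

\subsection{The Critical Slope}
The infimum of the slopes of the lower lines through $(m,c)$ is
\begin{equation}\label{eq:H}
H(m,c)=\inf_{0<z<m}\max\Big\{\frac{c-h_1(z,m)}{m-z},\ \sup_{z<y<m}\frac{c-h_2(y,m)}{m-y}\Big\}.
\end{equation}
Part (a) of the next lemma says that, up to a small shift, the line of slope $H$ serves both players. The proof is in Appendix \ref{app:A}.

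\begin{lemma}\label{lem:tech}
Let $0<n<n'<\infty$. Let $\rho$ be measurable, with $0<\rho(m)\le m/2$ a.e.\ and $\int_n^{n'}\diff m/\rho<\infty$.
\begin{enumerate}
\item[(a)] Let $c$ be a bounded Borel function and let $\eta>0$. Suppose that, for a.e.\ $m\in(n,n')$,
\begin{equation}\label{eq:free}
h_1(y,m)\le c(m)-\eta\quad\text{and}\quad h_2(y,m)\ge c(m)+\eta\qquad\text{for }m-\rho(m)<y<m .
\end{equation}
Then $p(m)=H(m,c(m))$ is integrable on $(n,n')$. Put $\ell_m(y)=c(m)-p(m)(m-y)$, and let $\eps>0$. For a.e.\ $m$, the line $\ell_m-\eps$ is lower and the line $\ell_m+\eps$ is upper, with Borel thresholds $z_1,z_2$ for which $1/(m-z_i(m))$ is integrable.
\item[(b)] Let $A$ be thick at $(n,n)$ and contain no point $(m,m)$ with $n<m<n'$. Then there are a Borel set $E\subset(n,n')$ and a Borel function $z$ on $E$, with $(z(m),m)\in A$ and $0<m-z(m)<\rho(m)$, such that $\int_E\diff m/(m-z(m))$ is finite and exceeds any prescribed number.
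\end{enumerate}
\end{lemma}

The main step is to show that there is no gap between subsolutions and supersolutions.

\begin{lemma}\label{lem:nogap}
For every real $c$ and every $\eps>0$, there is a subsolution starting at or above $c-2\eps$, or a supersolution starting at or below $c+2\eps$.
\end{lemma}
\begin{proof}
We may assume $d_1(m_0)<c<d_2(m_0)$, since otherwise the constant $c$ on the interval $\{m_0\}$ will do. Call $u$ an \emph{$\eps$-path} if $u(m_0)=c$, $u-\eps$ is a lower path and $u+\eps$ is an upper path. The constant $c$ on $\{m_0\}$ is an example. Order the $\eps$-paths by extension to the right. Every chain has a countable cofinal subchain, along which the thresholds can be pieced together. So Zorn's lemma gives a maximal $\eps$-path $u$.

Let $z_1,z_2$ be the thresholds of $u-\eps$ and $u+\eps$, and let $n$ be the right end of the domain of $u$. If $n=\infty$, then $u+\eps$ is a supersolution. Suppose that $n<\infty$, and let $C>0$ bound $h_1$ at the levels in $[m_0,n+1]$.

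\emph{Step 1: reaching the level $n$.} Suppose that $\Lambda_{z_2}(n-)=\infty$. Then $g_2$ is finite, since otherwise $z_2=0$ a.e. The upper path $u+\eps+\eps e^{\Lambda_{z_2}}$ tends to infinity, because $u+\eps\ge0$. Once it exceeds $C\vee d_2(n)$, continue it up to $n$ as a constant, with threshold $0$. This is a supersolution starting at $c+2\eps$.

So assume $\Lambda_{z_2}(n-)<\infty$. The tangent of $w=u+\eps$ is nonnegative at $z_2$, that is, $w'\le w\Lambda_{z_2}'$. By Gronwall's inequality, $w$ is bounded and $(w')^+$ is integrable. Since $w\ge0$, the function $(w')^-$ is integrable too. Hence $u$ extends absolutely continuously to $[m_0,n]$.

If $\Lambda_{z_1}(n-)=\infty$, then the lower path $u-\eps-\eps e^{\Lambda_{z_1}}$ becomes negative before $n$. This yields a subsolution starting at $c-2\eps$. So assume also $\Lambda_{z_1}(n-)<\infty$.

Put $c'=u(n)$. If $c'-\eps\le d_1(n)$, then $u-\eps$ is a subsolution. If $c'+\eps\ge d_2(n)$, then $u+\eps$ is a supersolution. We are left with
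\begin{equation}\label{eq:inside}
d_1(n)<c'-\eps<c'+\eps<d_2(n),
\end{equation}
and then $u$ is an $\eps$-path on $[m_0,n]$. Let
\[
\eta=\eps/2,\qquad A_1=\{h_1>c'-\eta\},\qquad A_2=\{h_2<c'+\eta\}.
\]

\emph{Step 2: one of $A_1,A_2$ is thick at $(n,n)$.} Otherwise Lemma \ref{lem:tech}(a) applies on some interval $(n,n')$, with the constant $c'$ and with $\rho=\rho_{A_1\cup A_2}$. Moreover $d_1\le c'\le d_2$ on that interval. Extend $u$ by $u(m)=c'+\int_n^mH(t,c')\diff t$, over an interval so short that $|u-c'|\le\eta$. The tangent of $u-\eps$ lies below the lower line $\ell_m-\eta$, and the tangent of $u+\eps$ lies above the upper line $\ell_m+\eta$. So the extension is an $\eps$-path, contrary to maximality.

\emph{Step 3: $A_1$ is thick.} Put $a=c'-\eps>0$. By \eqref{eq:inside} and Assumption \ref{ass}(iii), the set $A=\{h_2<a\}$ is thin at $(n,n)$. Let $\rho=\rho_A$. Choose $n'>n$ such that $d_2\ge a$ on $(n,n')$ and $\int_n^{n'}(a/\rho)\diff m<\eta$.

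If $A_1$ contains a diagonal point with level in $(n,n')$, replace $n'$ by that level and take $E=\emptyset$. Otherwise take $E$ and $z$ from Lemma \ref{lem:tech}(b), applied to $A_1$. Define $\tilde u$ on $[n,n']$ by
\[
\tilde u(n)=a-2\eta,\qquad \tilde u'(m)=-\frac{\eta}{m-z(m)}\ \text{ on }E,\qquad \tilde u'(m)=\frac a{\rho(m)}\ \text{ off }E .
\]
Then $\tilde u\le a-\eta$. Off $E$, the tangent is at most $a\le h_2$ on $(m-\rho,m)$, and it is negative at $m-\rho$. On $E$, it is at most $a$ on $[z,m]$, while $h_2\ge a$ there and $h_1(z,m)>a$. So in both cases it is a lower line.

We also have $\tilde u(n')\le d_1(n')$. If $(n',n')\in A_1$, this holds because $d_1(n')>a$. Otherwise we take $\int_E\diff m/(m-z)$ so large that $\tilde u(n')<0$. Since $\tilde u(n)=c'-2\eps$, the path $u-2\eps$ followed by $\tilde u$ is the required subsolution.

\emph{Step 4: $A_2$ is thick.} Now $g_2$ is finite. Put $b=c'+\eps$. As before, $A=\{h_1>b\}$ is thin at $(n,n)$. Let $\rho=\rho_A$, and choose $n'\in(n,n+1)$ such that $d_1\le b$ on $(n,n')$ and $\int_n^{n'}(C/\rho)\diff m<\eta$. Adjust $n'$ and choose $E$ and $z$ as in Step 3, with $A_2$ in place of $A_1$. Define
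\[
\tilde u(n)=b+2\eta,\qquad \tilde u'(m)=\frac{\eta}{m-z(m)}\ \text{ on }E,\qquad \tilde u'(m)=-\frac C{\rho(m)}\ \text{ off }E .
\]
Then $\tilde u\ge b+\eta$. Off $E$, the tangent is at least $b\ge h_1$ on $(m-\rho,m)$ and at least $C$ on $[0,m-\rho]$. So it is an upper line with threshold $0$. On $E$, it is at least $b$ on $[z,m]$, while $h_1\le b$ there and $h_2(z,m)<b$. So it is an upper line with threshold $z$.

Finally $\tilde u(n')\ge d_2(n')$, either because $(n',n')\in A_2$ or because the integral over $E$ is taken large. The path $u+2\eps$ followed by $\tilde u$ is the required supersolution.
\end{proof}

Let $v_-$ be the supremum of $u(m_0)$ over subsolutions, and let $v_+$ be the infimum over supersolutions, with $\inf\emptyset=\infty$. Lemma \ref{lem:nogap} gives $v_+\le v_-$. Lemma \ref{lem:verify} gives
\[
\varphi(s)v_-\le\underline V(s,s)\le\overline V(s,s)\le\varphi(s)v_+ ,
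\]
and it gives the same inequalities when both players are confined to threshold strategies. This establishes our first result.

\begin{theorem}\label{thm:rep}
Under Assumption \ref{ass}, the game has a value at each point $(s,s)$. With $m_0=F(s)$, we have $V(s,s)=\varphi(s)v(m_0)$, where
\begin{align*}
v(m_0)&=\sup_{(z_1,n_1)}\ \inf_{(z_2,n_2)}J=\inf_{(z_2,n_2)}\ \sup_{(z_1,n_1)}J\\
&=\sup\{u(m_0):u\text{ a subsolution}\}=\inf\{u(m_0):u\text{ a supersolution}\}.
\end{align*}
If the value is finite, as it is whenever $g_2$ is finite, then for each $\eps>0$ each player has a threshold strategy that is $\eps$-optimal against all stopping times.
\end{theorem}

When $g_2\equiv\infty$, player 2 takes $(z_2,n_2)=(0,\infty)$. Then $\varphi(s)J$ is the integral of \cite[Proposition 3.1]{EO} over a bounded range of levels, plus a term for stopping on the diagonal.

\section{Computing $V(s,s)$}\label{sec:compute}
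\subsection{A Pointwise Formula}
Let $k$ be a positive $C^1$ function on $\II$. We regard it as a trial shape for $s\mapsto V(s,s)$. For $x\le s$, put
\[
Q_k(s;x)=\frac{F'(s)}{F'(s)-\big(\frac{k'(s)}{k(s)}-\frac{\varphi'(s)}{\varphi(s)}\big)[F(s)-F(x)]},\qquad
G_i(x,s)=\frac{\varphi(s)}{\varphi(x)}\,Q_k(s;x)\,g_i(x,s),
\]
and
\begin{equation}\label{eq:E}
\mathcal E_k(s)=\sup_{x\le s}\ \min\Big\{G_1(x,s),\ \inf_{x<x'\le s}G_2(x',s)\Big\}.
\end{equation}

\begin{theorem}\label{thm:explicit}
Let Assumption \ref{ass} hold. Suppose that $k/\psi$ is nonincreasing and tends to $0$ at $r$. Then $0<Q_k<\infty$, and
\begin{equation}\label{eq:bounds}
k(s)\inf_{s'\ge s}\frac{\mathcal E_k(s')}{k(s')}\ \le\ V(s,s)\ \le\ k(s)\sup_{s'\ge s}\frac{\mathcal E_k(s')}{k(s')} .
\end{equation}
In particular, $V(s,s)=\mathcal E_k(s)$ if $\mathcal E_k/k$ is constant on $[s,r)$.
\end{theorem}

\begin{remark}\label{rem:EO}
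For $g_2\equiv\infty$ and $k=\varphi/|\varphi'|$, the expression \eqref{eq:E} is the formula for $V(s,s)$ in \cite[Proposition 4.1]{EO}. The variant given there for linear $\log\varphi$ corresponds to $k(s)=e^s$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Put $w(F(s))=k(s)/\varphi(s)$. Then $L_w(F(x),F(s))=w(F(s))/Q_k(s;x)$. By hypothesis, $w(m)/m$ decreases to $0$. So $w'\le w/m$, and $L_w>0$ on $\Delta$. With $\chi_i=h_i/L_w$, the ratio $\mathcal E_k/k$ at level $m$ is
\[
e(m)=\sup_{0<z\le m}\min\Big\{\chi_1(z,m),\ \inf_{z<y\le m}\chi_2(y,m)\Big\},
\]
and $d_1\le ew\le d_2$.

\emph{Upper bound.} Let $\gamma=\sup_{m\ge m_0}e(m)$ be finite. Suppose that a subsolution $u$ on $[m_0,n]$ has $u(m_0)>\gamma w(m_0)$, and put $t=u/w$. Then
\[
L_u(y,m)=t(m)L_w(y,m)-t'(m)w(m)(m-y).
\]
Consider a level at which $t'(m)<0$ and $L_u(\cdot,m)$ is a lower line with threshold $z$. There $L_u\ge t(m)L_w$. Hence $\chi_1(z,m)\ge t(m)$, and $\chi_2(\cdot,m)\ge t(m)$ on $(z,m]$. This gives $t(m)\le e(m)\le\gamma$.

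It follows that $t'\ge0$ a.e.\ on $\{t>\gamma\}$, and so $t(n)>\gamma$. This contradicts $u(n)\le d_1(n)\le\gamma w(n)$. By Theorem \ref{thm:rep}, $v(m_0)\le\gamma w(m_0)$.

\emph{Lower bound.} Let $0<\gamma<\inf_{m\ge m_0}e(m)$. Suppose that $f=\gamma w-u$ is positive at $m_0$ for some supersolution $u$. At a level where $f>0$, we have
\begin{equation}\label{eq:chain}
d_1\le u<\gamma w<d_2 .
\end{equation}
In particular $\chi_1(m,m)<\gamma$. So the minimum in the definition of $e(m)$ exceeds $\gamma$ for some $z<m$, and $\gamma L_w(\cdot,m)$ is a lower line with threshold $z$. For a.e.\ such $m$, \eqref{eq:compare} gives $L_f(y,m)\le0$ at some $y\in[z,m)$. Therefore
\begin{equation}\label{eq:growth}
f'(m)\ge\frac{f(m)}{m-z}\ge\frac{f(m)}m .
\end{equation}
Thus $f(m)/m$ is positive and nondecreasing on the whole domain of $u$. By \eqref{eq:chain}, that domain is $[m_0,\infty)$. But $f\le\gamma w$ and $w(m)/m\to0$, a contradiction. Hence $v(m_0)\ge\gamma w(m_0)$.
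\end{proof}

\subsection{Scale-Invariant Payoffs}
For scale-invariant payoffs the two bounds meet, and the growth condition on the trial function can be removed.

\begin{corollary}\label{cor:hom}
Let Assumption \ref{ass} hold, and suppose that $h_i(y,m)=m^\kappa h_i(y/m,1)$ for $i=1,2$ and some real $\kappa$. If $\kappa\le1$, put $y_0=0$. If $\kappa>1$, put $y_0=1-1/\kappa$ and assume that $\limsup_{y\downarrow y_0}h_1(y,1)>0$. Then
\[
v(m)=m^\kappa\sup_{y_0<z\le1}\min\Big\{\frac{h_1(z,1)}{1-\kappa(1-z)},\ \inf_{z<y\le1}\frac{h_2(y,1)}{1-\kappa(1-y)}\Big\}.
\]
\end{corollary}
\begin{proof}
Take $w(m)=m^\kappa$. For $\kappa<1$, Theorem \ref{thm:explicit} applies and $e$ is constant. For $\kappa\ge1$, repeat its proof with the supremum in $e(m)$ restricted to $z>y_0m$, which is where $L_w>0$. Again $e$ is constant. Two points need attention.

In the upper bound, when $\kappa>1$, the threshold of $L_u$ may be at most $y_0m$. In that case $\chi_2(\cdot,m)\ge t(m)$ on all of $(y_0m,m]$. Since $\chi_1(y,m)$ is unbounded as $y\downarrow y_0m$, we still get $e\ge t(m)$.

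In the lower bound, we can take $z=\alpha m$ with a fixed $\alpha\in(y_0,1)$. By the first inequality in \eqref{eq:growth}, $f$ grows at least like $m^{1/(1-\alpha)}$. Since $1/(1-\alpha)>\kappa$, this contradicts $f\le\gamma w$.
\end{proof}

For example, let $X$ be a geometric Brownian motion, so that $\varphi(x)=x^{\gamma_0}$ and $\psi(x)=x^{\gamma_1}$ with $\gamma_0<0<\gamma_1$. Let $g_i(x,s)=s^\nu\pi_i(x/s)$. Then $\kappa=(\nu-\gamma_0)/(\gamma_1-\gamma_0)$. Put
\[
D_\nu(\beta)=\frac{(\gamma_1-\nu)\beta^{\gamma_0}+(\nu-\gamma_0)\beta^{\gamma_1}}{\gamma_1-\gamma_0}.
\]
Under the hypotheses of the corollary,
\begin{equation}\label{eq:gbm}
V(s,s)=s^\nu\sup_{\substack{0<\beta\le1\\ D_\nu(\beta)>0}}\min\Big\{\frac{\pi_1(\beta)}{D_\nu(\beta)},\ \inf_{\beta<\beta'\le1}\frac{\pi_2(\beta')}{D_\nu(\beta')}\Big\}.
\end{equation}
This covers degrees $\nu>\gamma_1$, for which the value without cancellation is infinite.

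\subsubsection{A Power of the Maximum}\label{sec:power}
Take $\diff X_t=\sqrt2X_t\diff B_t$ and $q=2$, so that $\gamma_0=-1$ and $\gamma_1=2$. Let $g_1=\sqrt s$ and $g_2\equiv\infty$. The function $D_{1/2}(\beta)=(\beta^{-1}+\beta^2)/2$ is smallest at $\beta^3=1/2$. So \eqref{eq:gbm} gives
\[
V(s,s)=\tfrac43\,2^{-1/3}\sqrt s\approx1.058\sqrt s .
\]
The reward increases in $s$, and $\log\varphi$ is strictly convex. These are the hypotheses of \cite[Proposition 4.1]{EO}, in the version cited here. By Remark \ref{rem:EO}, that proposition uses $k(s)=s$, and it gives
\[
\sqrt s\,/\min D_1=2^{1/3}\sqrt s\approx1.260\sqrt s .
\]
It therefore does not hold as stated, and the trial function has to be adapted to the reward. In this example its output is the upper bound in \eqref{eq:bounds}.

\subsection{Continuous Payoffs}
For continuous payoffs the value can be found without a trial function. Consider the equation
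\begin{equation}\label{eq:ode}
u'(m)=H(m,u(m))\quad\text{a.e.}
\end{equation}
in the open set $O=\{(m,c):d_1(m)<c<d_2(m)\}$, with $H$ given by \eqref{eq:H}. Solutions are understood to be locally absolutely continuous. We say that a maximally extended solution \emph{falls} if the right end $n$ of its domain is finite and $\liminf_{m\uparrow n}(u-d_1)(m)=0$. The idea of locating the answer at a separatrix is Peskir's \cite{P98}. Here it is applied to the value rather than to a free boundary.

\begin{theorem}\label{thm:ode}
Let Assumption \ref{ass} hold, with $g_1$ continuous and with $g_2$ continuous or identically infinite. Exactly one maximally extended solution of \eqref{eq:ode} passes through each point of $O$, and
\[
v(m)=\sup\big(\{d_1(m)\}\cup\{c:(m,c)\in O\text{ and the solution through }(m,c)\text{ falls}\}\big).
\]
The set $\{d_1<v<d_2\}$ is open, and $v$ solves \eqref{eq:ode} on it.
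\end{theorem}
\begin{proof}
On a small rectangle around a point of $O$, condition \eqref{eq:free} holds with constant $\rho$ and $\eta$. By Lemmas \ref{lem:tech}(a) and \ref{lem:slice}, $H$ is measurable in $m$ there, and $|H|<K$ for some $K$. It is nondecreasing in $c$.

Put $\delta=\rho\wedge(\eta/2K)$. Let $(m,c)$ and $(m,c+t)$ lie in the rectangle, with $t>0$. A lower line through $(m,c)$ with slope $p\in[-K,K]$ has threshold at most $m-\delta$. The line through $(m,c+t)$ with slope $p+t/\delta$ lies below it on $(0,m-\delta]$, and is at most $c+t+\eta/2\le h_2$ on $(m-\delta,m)$. So the new line is also lower, and $H(m,c+t)\le H(m,c)+t/\delta$. Thus $H$ is locally Lipschitz in $c$. Carath\'eodory's theory now gives existence, uniqueness and continuous dependence on initial values.

Let $u$ be the solution through $(m_0,c)$, and let $n$ be the right end of its domain. By Lemma \ref{lem:tech}(a), applied on compact subintervals, $u-\eps$ is a lower path and $u+\eps$ is an upper path for every $\eps>0$. If $u$ falls, an initial piece of $u-\eps$ is a subsolution. Hence $c\le v(m_0)$.

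Suppose that $u$ does not fall. If $n=\infty$, then $u+\eps$ is a supersolution. If $n<\infty$, then $u$ is bounded on $[m_0,n)$, because either $d_2$ is finite, or $g_2\equiv\infty$ and $H(m,c)\le c/m$. Since its graph leaves every compact subset of $O$, it comes arbitrarily close to $d_2$. So an initial piece of $u+\eps$ is a supersolution. In both cases $c\ge v(m_0)$. As $d_1\le v\le d_2$, the formula follows.

Finally, let $(m_0,v(m_0))\in O$, and let $u$ be the solution through this point. Solutions slightly below $u$ fall, and solutions slightly above $u$ do not. Applying the last two paragraphs at a level $m$ near $m_0$ gives $v(m)=u(m)$.
\end{proof}

\section{General Solution}\label{sec:general}
Now let $x<s$, and put $y=F(x)$ and $m=F(s)$. The maximum does not change before $T_m$, and at that time the game is worth $V(s,s)$. If $V(s,s)=\infty$, then $g_2\equiv\infty$, and $V(x,s)=\infty$ because $T_m$ is finite with positive probability. Otherwise define $\hat h_1,\hat h_2$ on $[0,m]$ by
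\[
\hat h_i(0)=0,\qquad \hat h_i=h_i(\cdot,m)\ \text{ on }(0,m),\qquad \hat h_i(m)=v(m).
\]
With $\ell$ ranging over affine functions, put
\begin{align*}
W_-&=\sup\{\ell(y):\ \ell\le\hat h_1\text{ on }\{a,b\},\ \ell\le\hat h_2\text{ on }(a,b),\text{ for some }0<a\le y\le b\le m\},\\
W_+&=\inf\{\ell(y):\ \ell\ge\hat h_2\text{ on }\{a,b\},\ \ell\ge\hat h_1\text{ on }(a,b),\text{ for some }0\le a\le y\le b\le m\}.
\end{align*}
For continuous obstacles this is a form of the descriptions in \cite{EV,P12}.

\begin{theorem}\label{thm:general}
Under Assumption \ref{ass}, the game has a value at every starting point. If $x<s$ and $V(s,s)<\infty$, then
\[
V(x,s)=\varphi(x)W_-=\varphi(x)W_+ .
\]
\end{theorem}
\begin{proof}
Take $\ell,a,b$ as in $W_-$, and let $\theta$ be the exit time of $Z$ from $(a,b)$. Player 1 stops at $\theta$ unless $Z_\theta=m$. In that case she continues with a threshold strategy that guarantees $\varphi(s)(v(m)-\eps)$ from $(s,s)$. Lemma \ref{lem:verify} holds in any filtration, so it applies conditionally on $\mathcal F_\theta$, on the event $\{Z_\theta=m,\ \theta\le\tau_2\}$. Against any $\tau_2$ she therefore receives at least
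\[
\E\big[N_{\theta\wedge\tau_2}(\ell(Z_{\theta\wedge\tau_2})-\eps)\big]=\varphi(x)(\ell(y)-\eps).
\]
The same argument works for player 2 with a line as in $W_+$. There $a=0$ is allowed, but $N(\ell(Z)+\eps)$ stopped at $\theta$ is a nonnegative local martingale, hence a supermartingale. So $\varphi(x)W_-\le\underline V\le\overline V\le\varphi(x)W_+$.

It remains to show, for all $c$ and $\eps>0$, that $W_-\ge c-2\eps$ or $W_+\le c+2\eps$. Since $a=b=y$ is allowed, we may assume $\hat h_1(y)<c-2\eps$ and $c+2\eps<\hat h_2(y)$. There are three cases.

Suppose that $y$ is an accumulation point of $\{\hat h_1>c-\eps\}$. By Assumption \ref{ass}(iii), $\hat h_2\ge c-2\eps$ on some interval $[y-\delta,y+\delta]\subset(0,m)$. Take $y'\ne y$ in this interval with $\hat h_1(y')>c-\eps$, and let $y''$ be the end point $y\pm\delta$ on the other side of $y$. The line through $(y',c-2\eps)$ and $(y'',0)$ is admissible for $W_-$. Letting $y'\to y$ gives $W_-\ge c-2\eps$.

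Suppose that $y$ is an accumulation point of $\{\hat h_2<c+\eps\}$. Then $\hat h_1\le c+2\eps$ on some $[y-\delta,y+\delta]\subset(0,m)$. Choose $y'$ and $y''$ in the same way, now with $\hat h_2(y')<c+\eps$. Let $C=(c+2\eps)\vee\sup\hat h_1$. The line through $(y',c+2\eps)$ and $(y'',C)$ is admissible for $W_+$ on the interval that runs from $y'$ through $y''$ to $0$ or $m$. Letting $y'\to y$ gives $W_+\le c+2\eps$.

Otherwise $\hat h_1\le c-\eps$ and $\hat h_2\ge c+\eps$ near $y$. By Lemma \ref{lem:slice} and Remark \ref{rem:slice}, there is a line $\ell$ through $(y,c)$ whose slope is critical for the interval $(0,y)$. To the left of $y$, the line $\ell-\eps$ meets the requirements of $W_-$ for some $a$, and $\ell+\eps$ meets those of $W_+$ for some $a$. By the reflected form of the same lemma, at least one of these two lines also meets its requirements to the right of $y$. Hence $W_-\ge c-\eps$ or $W_+\le c+\eps$.
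\end{proof}

\subsection{Illustration: A Cancellable Drawdown Option}
Let $X$ be a geometric Brownian motion with $\gamma_1>1$, and let
\[
g_1(x,s)=(\lambda s-x)^+,\qquad g_2(x,s)=g_1(x,s)+\delta s,\qquad 0<\lambda<1,\quad\delta>0 .
\]
The function $D=D_1$ is positive and convex, with $D(0+)=\infty$ and $D(1)=D'(1)=1$. Let $c_0$ be the maximum of $(\lambda-\beta)/D(\beta)$ over $\beta\in(0,\lambda)$, attained at $\beta_1$. We claim that
\[
V(s,s)=cs,\qquad c=\min\Big\{c_0,\ \frac{\delta}{D(\lambda)},\ \delta\Big\}.
\]
In \eqref{eq:gbm}, each $\beta\ge\lambda$ contributes $0$. Each $\beta<\lambda$ contributes at most $c$, as one sees by taking $\beta'=\lambda$ and $\beta'=1$. Conversely, $\pi_2-cD$ is concave on $[\beta_1,\lambda]$ and on $[\lambda,1]$, and it is nonnegative at $\beta_1$, $\lambda$ and $1$. So $\pi_2/D\ge c$ on $[\beta_1,1]$, and $\beta=\beta_1$ contributes at least $c$. This proves the claim.

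Each of the three terms can be the smallest. For large $\delta$ we have $c=c_0$, and the right to cancel does not lower $V(s,s)$. For $\lambda$ near $1$ and small $\delta$ we have $c=\delta$, and the issuer cancels at the maximum. For small $\lambda$ and small enough $\delta$ we have $c=\delta/D(\lambda)$.

In this last case, the transform of $x\mapsto csD(x/s)$ is the tangent of $v$. It is an upper line with threshold $F(\lambda s)$ and a lower line with threshold $F(\beta_1s)$. By Lemma \ref{lem:verify}, an issuer who starts on the diagonal does best to cancel as soon as $X\le\lambda S$. By Theorem \ref{thm:general},
\[
V(x,s)=\delta s\,\frac{D(x/s)}{D(\lambda)},\qquad \lambda s\le x\le s .
\]

\appendix
\section{Proof of Lemma \ref{lem:tech}}\label{app:A}
We first work at a single level.

\begin{lemma}\label{lem:slice}
Fix $m$, and suppose that \eqref{eq:free} holds at $m$ with numbers $c$, $\eta>0$ and $\rho\in(0,m/2]$. Write $\ell^p(y)=c-p(m-y)$. For each real $p$, at least one of the following holds:
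\begin{enumerate}
\item[(L)] $\ell^{p'}$ is a lower line for all $p'>p$;
\item[(U)] $\ell^{p'}$ is an upper line for all $p'<p$.
\end{enumerate}
Alternative {\rm(L)} implies $H(m,c)\le p$, and {\rm(U)} implies $H(m,c)\ge p$. Consequently $\ell^p$ is lower for $p>H(m,c)$ and upper for $p<H(m,c)$. If $h_1(\cdot,m)\le C$, then $-C/\rho\le H(m,c)\le c/\rho$.
\end{lemma}
\begin{proof}
We drop $m$ from the arguments of $h_i$. Let
\[
B_1=\{y\in(0,m):\ell^p(y)\le h_1(y)\},\qquad B_2=\{y\in(0,m):\ell^p(y)\ge h_2(y)\},
\]
and let $\zeta=\sup(B_1\cup B_2)$, with $\sup\emptyset=0$. By \eqref{eq:free}, $\zeta<m$. On $(\zeta,m)$ we have $h_1<\ell^p<h_2$. If $\zeta\in B_1$, then (L) holds with threshold $\zeta$. If $\zeta\in B_2$ or $\zeta=0$, then (U) holds with threshold $\zeta$.

Otherwise $h_1(\zeta)<\ell^p(\zeta)<h_2(\zeta)$, and $\zeta$ is a limit from the left of points of $B_1$ or of points of $B_2$. Suppose the former. Then $\{h_1>b\}$ is thick at $(\zeta,m)$ for every $b<\ell^p(\zeta)$. Since $(\zeta,m)$ is not a preemption point, $\liminf_{y\to\zeta}h_2(y)\ge\ell^p(\zeta)$. For $p'>p$ we have $\ell^{p'}(\zeta)<\ell^p(\zeta)$, and therefore
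\begin{equation}\label{eq:j}
\ell^{p'}\le h_2\quad\text{on }(\zeta-1/j,m)\cap(0,m)
\end{equation}
for some integer $j$. Any point of $B_1\cap(\zeta-1/j,\zeta)$ is then a threshold, and (L) holds. For $B_2$, the same argument gives $\limsup_{y\to\zeta}h_1(y)\le\ell^p(\zeta)$, and (U) follows.

That (L) implies $H\le p$ is the definition of $H$. By \eqref{eq:compare}, the slope of a lower line through $(m,c)$ is at least that of any upper line through $(m,c)$. So (U) implies $H\ge p$. Finally $c>0$, the line $\ell^{c/\rho}$ is lower with threshold $m-\rho$, and the line $\ell^{-C/\rho}$ is upper with threshold $0$.
\end{proof}

\begin{remark}\label{rem:slice}
The proof applies without change to the functions $h_i(\cdot,m)$ on a shorter interval $(0,y)$, with lines through $(y,c)$. The proof of the alternative between (L) and (U) also applies, after reflection, to $\hat h_1,\hat h_2$ on $(y,m]$. In that case the far end point $m$ belongs to $B_1\cup B_2$, because $\hat h_1(m)=\hat h_2(m)$.
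\end{remark}

\begin{proof}[Proof of Lemma \ref{lem:tech}]
(a) We first check that the choices in the preceding proof are measurable when $c$, $p$ and $p'$ are Borel functions of $m$. The sets $B_1,B_2$ are then sections of Borel sets. The set $\{\zeta>t\}$ is the projection of a Borel set, so $\zeta$ is Borel after a null set of levels is discarded. The condition that $B_1$ meets $(\zeta-1/j,\zeta)$ and the failure of \eqref{eq:j} are also given by projections of Borel sets. The same is true of their counterparts for $B_2$. Hence the case that occurs, and the least suitable $j$, depend measurably on $m$. The threshold is either $\zeta$ or a measurable selection from $B_i\cap(\zeta-1/j,\zeta)$.

For a constant rational $p$, let $E_p$ be the measurable set of levels at which this procedure yields (L). Up to a null set, $H(m,c(m))\le p$ on $E_p$ and $H(m,c(m))\ge p$ off $E_p$. Hence $H(m,c(m))=\inf\{p\in\mathbb Q:m\in E_p\}$ a.e., and this function is measurable. It is integrable by the bounds in Lemma \ref{lem:slice}. From now on $p(m)$ denotes a Borel version of it.

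We may assume $\eps\le\eta/2$. Put $t=\eps/(2n')$. At the slope $p(m)+t$ the procedure must yield (L), and at $p(m)-t$ it must yield (U). We thus obtain Borel thresholds $z_1$ for the lower line of slope $p+2t$, and $z_2$ for the upper line of slope $p-2t$. On $[0,m]$ these two lines differ from $\ell_m$ by at most $\eps$. So $\ell_m-\eps$ is lower and $\ell_m+\eps$ is upper, with the same thresholds.

If $m-z_i<\rho$, then the defining inequality at $z_i$ and \eqref{eq:free} give $|p|(m-z_i)\ge\eta/2$. Therefore
\[
\frac1{m-z_i}\le\frac1\rho+\frac{2|p|}\eta ,
\]
and the right side is integrable.

(b) The integral of $1/\rho_A$ over $(n,n')$ is infinite. So is its integral over $E_0=\{\rho_A<\rho\}$, because $1/\rho$ is integrable. For a.e.\ $m\in E_0$, select $z(m)$ measurably, with $(z(m),m)\in A$ and $m-z(m)<\rho(m)\wedge(\rho_A(m)+1/j)$. By monotone convergence, $\int_{E_0}\diff m/(m-z)$ exceeds the prescribed number when $j$ is large. Now take $E=\{m\in E_0:m-z(m)\ge1/i\}$ with $i$ large, and discard a null set to make $E$ and $z$ Borel.
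\end{proof}

\section{On Preemption Points}\label{app:B}
It is known that irregular payoffs can prevent a Dynkin game from having a value \cite{ALM,GIOQ}. We check that this happens at every preemption point. Thus, given parts (i) and (ii) of Assumption \ref{ass}, Theorems \ref{thm:rep} and \ref{thm:general} cover every game that has a value at all starting points.

\begin{proposition}
Assume parts {\rm(i)} and {\rm(ii)} of Assumption \ref{ass}. If $\xi=(F(x),F(s))$ satisfies \eqref{eq:preempt}, then
\[
\underline V(x,s)\le a\varphi(x)<b\varphi(x)\le\overline V(x,s).
\]
\end{proposition}
\begin{proof}
Write $\xi=(y,m)$ and fix $n>m$. Let $A$ be thick at $\xi$. We construct stopping times $0<\theta_j\le T_n$ such that $\theta_j\to0$ in probability and $(Z,M)_{\theta_j}\in A$ on $\{\theta_j<T_n\}$.

If $y<m$, take $(y_j,m)\in A$ with $y_j\ne y$ and $y_j\to y$. Let $\theta_j=T_{y_j}$ on $\{T_{y_j}<T_m\}$, and $\theta_j=T_n$ otherwise. If $y=m$ and $A$ contains points $(m_j,m_j)$ with $m_j$ strictly decreasing to $m$, let $\theta_j=T_{m_j}\wedge T_n$.

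In the remaining case, take $m_j\in(m,n)$ close to $m$ and decreasing to $m$. The proof of Lemma \ref{lem:tech}(b) does not use part (iii) of the assumption. With $\rho(t)=t/2$, it gives $E_j\subset(m,m_j)$ and $z_j$ with $j<\int_{E_j}\diff t/(t-z_j(t))<\infty$. Let $\theta_j$ be the first time that $M\in E_j$ and $Z=z_j(M)$, or $T_n$ if that is earlier. This first time is attained, by Lemma \ref{lem:AY}. Apply \eqref{eq:tangent} at $\theta_j\wedge T_{m_j}\wedge T_\delta$ to
\[
u=\exp\int_m^{\cdot}\frac{\one_{E_j}(t)}{t-z_j(t)}\diff t .
\]
Its tangent is nonnegative at that time, so $e^j\,\E[N_{T_{m_j}};\,T_{m_j}<\theta_j\wedge T_\delta]\le\varphi(s)$. Since $T_{m_j}\to0$ a.s., it follows that $\p(\theta_j>T_{m_j})\to0$.

Now take $A=\{h_1>b\}$ and fix $\tau_2$. If player 1 uses $\theta_j$, the discounted payment is at least $b\varphi(x)$ on $\{\tau_2=0\}$. It is at least $bN_{\theta_j}$ on $\{\theta_j\le\tau_2,\ \theta_j<T_n\}$. By Fatou's lemma, $\liminf_jR(\theta_j,\tau_2)\ge b\varphi(x)$.

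Next take $A=\{h_2<a\}$ and fix $\tau_1$. This set is nonempty, so $g_2$ is finite. If player 2 uses $\theta_j$, the discounted payment is at most $a\varphi(x)$ on $\{\tau_1=0\}$. On $\{\tau_1>0\}$ it is at most
\[
aN_{\theta_j}+CN_{\tau_1}\one_{\{\tau_1\le\theta_j\}}+d_2(n)N_{T_n}\one_{\{\theta_j=T_n\}},
\]
where $C$ bounds $h_1$ at the levels in $[m,n]$. Since $N$ is a nonnegative supermartingale, the first term contributes at most $a\varphi(x)\p(\tau_1>0)$. The contributions of the other two tend to zero by dominated convergence. Hence $\limsup_jR(\tau_1,\theta_j)\le a\varphi(x)$.
\end{proof}

\end{document}
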